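\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\width}{\mathrm{width}}

\begin{document}

\title{A Characterisation of the Weight Sets with Small DNNF Encodings of Pseudo-Boolean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several SAT encodings of pseudo-Boolean (PB) constraints begin by compiling the constraint into DNNF. This takes polynomial space when the weights are powers of two, and exponential space for some purpose-built weights. We locate the boundary between these cases. Call a set $W$ of positive integers \emph{compilable} if all PB-constraints with weights in $W$, repetitions allowed, have DNNFs of size polynomial in the number of variables. We characterise the compilable sets by an additive width parameter and deduce that their constraints always have \emph{deterministic} DNNFs of polynomial size. We then prove that compilable sets are very sparse: unless $W$ has only $O(\log X)$ elements below $X$, there are, for infinitely many $n$, constraints with $n$ distinct weights from $W$ whose DNNFs have size $2^{\Omega(n/\log^5 n)}$. Finally, we give a compilable set with constraints that need size $2^{\Omega(n)}$ as OBDD or SDD, and others that need size $2^{n^{\Omega(1)}}$ as decision-DNNF.
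\end{abstract}

\section{Introduction}

A pseudo-Boolean constraint (PB-constraint) is an inequality $\sum_{i=1}^n w_ix_i\ge\theta$ over $0/1$ variables. A common way to pass it to a SAT solver is to compile it into an ordered binary decision diagram (OBDD) or a circuit in decomposable negation normal form (DNNF), and then to translate the result into clauses that propagate well \cite{ES06,Abio12,KS19}. If the DNNF is deterministic (a d-DNNF), it also supports weighted model counting \cite{DM02}. All of this is useful only when the compiled form is small.

Whether it is small depends on the weights. Polynomially bounded weights give small OBDDs, and so do powers of two \cite{Abio12}. Hosaka et al.\ \cite{HTKY97} found weights of the form $2^i+2^j$ that force OBDDs of size $2^{\Omega(\sqrt n)}$. De Colnet \cite{dC20} kept these weights, changed the threshold, and obtained the same bound for DNNF. These are individual examples. They do not say which weights are hard, or whether the extra freedom of DNNF ever helps on a PB-constraint.

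We answer both questions for sets of weights. A \emph{$W$-constraint} is a PB-constraint whose weights belong to the set $W$, with repetitions allowed and an arbitrary threshold. The set $W$ is \emph{compilable} if all $W$-constraints on $n$ variables have DNNFs of size $n^{O(1)}$. In Section~\ref{sec:width} we attach to each weight vector $w$ a number $\omega(w)$, which counts the partial sums of additive relations among the weights. It does not refer to thresholds or circuits.

\begin{theorem}\label{thm:char}
Let $w$ be a vector of $n\ge2$ positive integers.
\begin{enumerate}
\item[(a)] Every PB-constraint with weight vector $w$ has a d-DNNF of size at most $n^{O(1)}\omega(w)^2$.
\item[(b)] Some PB-constraint on $O(n^2\log n)$ variables, all of whose weights are entries of $w$, has no DNNF smaller than $\omega(w)/n^{O(1)}$.
\end{enumerate}
Hence, for every set $W$, the following are equivalent: $W$ is compilable; all $W$-constraints have d-DNNFs of polynomial size; $\omega(w)\le n^{O(1)}$ for all $w\in W^n$.
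\end{theorem}

For general Boolean functions, determinism has an exponential cost \cite{BCMS16}. By Theorem~\ref{thm:char} it has a polynomial cost on every set of weights. The comparison is between worst cases over $W$, and we do not prove it constraint by constraint.

Our second result shows that hardness needs no special design. It is present in every set that is denser than a finite union of geometric progressions.

\begin{theorem}\label{thm:dense}
Let $W$ be a set of positive integers such that $|W\cap[1,X]|$ is not $O(\log X)$. For infinitely many $n$, there is a PB-constraint with $n$ distinct weights from $W$ whose DNNFs all have size $2^{\Omega(n/\log^5 n)}$.
\end{theorem}

The implied constant may depend on $W$. The theorem applies to the primes, the squares, the numbers $2^i3^j$, and the numbers $2^i+2^j$ used in \cite{dC20}. The density condition cannot be weakened: for every constant $C$, the set $\{c2^i : 1\le c\le C,\ i\ge 0\}$ is compilable. We derive two corollaries. One is a dichotomy for the sets of weights recognised by finite automata. The other says that, for a compilable set, small d-DNNFs can be found in polynomial time with polynomial advice.

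The third result shows that d-DNNF cannot be replaced in Theorem~\ref{thm:char} by the restricted languages that compilers usually produce. These are OBDDs, sentential decision diagrams (SDDs), free BDDs (FBDDs) and decision-DNNFs.

\begin{theorem}\label{thm:sep}
There is a compilable set $W$ with the following properties.
\begin{enumerate}
\item[(a)] For infinitely many $n$, some $W$-constraint on $n$ variables needs structured DNNFs, and thus OBDDs and SDDs, of size $2^{\Omega(n)}$.
\item[(b)] For infinitely many $n$, some $W$-constraint on $n$ variables needs FBDDs of size $2^{\Omega(n^{1/6})}$ and decision-DNNFs of size $2^{\Omega(n^{1/12})}$.
\end{enumerate}
\end{theorem}

Width characterisations of DNNF size are known for monotone CNFs of bounded arity and degree \cite{ACMS20} and for Tseitin formulas of bounded degree \cite{dCM21}. Berkholz, Mengel and Wilhelm \cite{BMW24} classify the compilable constraint languages. These results concern conjunctions of small constraints, while we have one large constraint and no underlying graph. Recently the extension complexity of knapsack polytopes was shown to reach $2^{\Omega(n)}$ \cite{XC26}, which also bounds DNNF size \cite{CDD23}. That bound is for specially constructed weights. Theorem~\ref{thm:dense} loses a polylogarithmic factor in the exponent, but it holds inside every sufficiently dense set.

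\section{Preliminaries}

\paragraph{Conventions of notation.} Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. We identify variables with their indices and write $\overline Y$ for the complement of a set $Y$ of variables. For integer vectors $a$ and $\x$ we let $a(\x)=\sum_i a_ix_i$ and $a(\x|_Y)=\sum_{i\in Y}a_ix_i$. The PB-constraint for $(w,\theta)$ is the Boolean function whose models are the $\x\in\{0,1\}^n$ with $w(\x)\ge\theta$. Its weights are positive integers. We write $f\le g$ when every model of $f$ is a model of $g$.

\paragraph{Decomposable NNF.} A \emph{DNNF} is a circuit of binary AND and OR gates over literals and constants, in which the two inputs of every AND gate mention disjoint sets of variables. Its size is its number of nodes. It is a \emph{d-DNNF} if the two inputs of an OR gate are never true together. It is a \emph{decision-DNNF} if every OR gate has the form $(x\wedge g)\vee(\neg x\wedge g')$.

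A \emph{vtree} is a rooted binary tree whose leaves are the variables. We identify a node with the set of leaves below it. A DNNF is \emph{structured} by a vtree if, for every AND gate, the variables of its two inputs lie in the two children of some node. OBDDs and SDDs are special cases of structured DNNFs. An FBDD is a deterministic branching program that reads each variable at most once on each path.

Given a set of at least two marked variables, every vtree has a node containing between one third and two thirds of them. To find one, descend from the root, always to a child with at least half of its parent's marked variables, until at most two thirds remain.

\paragraph{Rectangle covers.} A \emph{rectangle} with partition $(Y,\overline Y)$ is the conjunction of a function of $Y$ and a function of $\overline Y$. If it accepts $\x$ and $\x'$, then it accepts the \emph{hybrid} $(\x|_Y,\x'|_{\overline Y})$. It is \emph{balanced} if $n/3\le|Y|\le2n/3$. A \emph{cover} of $f$ is a set of rectangles whose disjunction is $f$. We use the following known facts.

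\begin{lemma}[\cite{PD10,BCMS16,dCM21}]\label{lem:rect}
Let $f$ be a function of $n\ge2$ variables with a DNNF of size $S$.
\begin{enumerate}
\item[(i)] There is a set $\mathcal R$ of at most $n^{O(1)}S$ rectangles $r\le f$ with this property. For every model $\x$ there is a vtree such that, for each of its nodes $Y$, some rectangle of $\mathcal R$ with partition $(Y,\overline Y)$ accepts $\x$.
\item[(ii)] If the DNNF is structured by a vtree and $Y$ is a node of it, then $f$ has a cover by at most $n^{O(1)}S$ rectangles with partition $(Y,\overline Y)$.
\end{enumerate}
\end{lemma}

For (i), one smooths the circuit and takes one rectangle per gate, consisting of the models that have a proof tree through that gate. The vtree of $\x$ is read off one of its proof trees. In particular, $f$ has a cover by at most $n^{O(1)}S$ balanced rectangles.

\section{Reduction to Equations of Small Width}\label{sec:width}

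This section defines $\omega$ and proves Theorem~\ref{thm:char}(a). For a weight vector $w$ and an integer $k\ge0$, let $w^{(k)}$ be the vector with entries $\lfloor w_i/2^k\rfloor$.

\begin{definition}
Let $a$ be a vector of $n$ nonnegative integers. A \emph{relation} of $a$ is a vector $\dd\in\{-1,0,1\}^n$ with $a(\dd)=0$. For $Y\subseteq[n]$, let
\[
V_a(Y)=\{a(\dd|_Y) : \dd \text{ is a relation of } a\}.
\]
With $T$ ranging over the vtrees on $[n]$, define
\[
\width(a)=\min_T\max_{Y\in T}|V_a(Y)|,
\qquad
\omega(w)=\max_{k\ge0}\,\width(w^{(k)}).
\]
\end{definition}

Note that $\omega(w)\le3^n$, and that $|V_a(Y)|\le3$ when $Y$ is a leaf. Different values of $k$ may use different vtrees. Theorem~\ref{thm:sep} will show that this matters.

\begin{example}
Suppose the entries of $a$ are powers of two or zero, in nonincreasing order. Take the vtree whose inner nodes are the prefixes of $[n]$. If a prefix $Y$ ends with the entry $2^j$ and $\dd$ is a relation, then $a(\dd|_Y)=-a(\dd|_{\overline Y})$ is a multiple of $2^j$ of absolute value at most $n2^j$. If $Y$ ends with $0$, then $V_a(Y)=\{0\}$. So $\omega(w)\le2n+1$ whenever all weights are powers of two.
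\end{example}

Equations of small width are handled by dynamic programming along the vtree, as for integer programs of small branch-width \cite{CG07}.

\begin{lemma}\label{lem:dp}
Let $a$ be a vector of $n$ nonnegative integers, let $e\in\{0,1\}^n$, and let $t,c$ be integers. The condition ``$a(\x)=t$ and $e(\x)=c$'' has a d-DNNF of size $O(n^3\,\width(a)^2)$.
\end{lemma}

\begin{proof}
We may assume that $a(\x)=t$ has a solution $\x^0$ and that $0\le c\le n$. Take an optimal vtree and let $U(Y)=a(\x^0|_Y)+V_a(Y)$. For every solution $\x$, the vector $\x-\x^0$ is a relation, so $a(\x|_Y)\in U(Y)$ at every node $Y$.

Create a gate $g(Y,u,j)$ for each node $Y$, each $u\in U(Y)$ and each $0\le j\le n$. At a leaf $i$ it expresses that $a_ix_i=u$ and $e_ix_i=j$. At a node with children $Y_1,Y_2$, it is the disjunction of all $g(Y_1,u_1,j_1)\wedge g(Y_2,u_2,j_2)$ with $u_1+u_2=u$ and $j_1+j_2=j$.

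By induction, if $g(Y,u,j)$ is true then $a(\x|_Y)=u$ and $e(\x|_Y)=j$. So all disjunctions are deterministic. Conversely, a solution $\x$ makes $g(Y,a(\x|_Y),e(\x|_Y))$ true at every node. The output is $g([n],t,c)$, and each node contributes $O((n\,\width(a))^2)$ gates.
\end{proof}

We now split an inequality into disjoint equations, following Hansen and Podolskii \cite{HP10}. Let $\theta\ge1$. The number $2^kw^{(k)}(\x)$ equals $w(\x)$ for $k=0$, is nonincreasing in $k$, and is eventually $0$. So every model $\x$ has a unique \emph{level} $k$, defined by
\begin{equation}\label{eq:level}
2^{k+1}w^{(k+1)}(\x)<\theta\le2^kw^{(k)}(\x).
\end{equation}
Conversely, every assignment satisfying \eqref{eq:level} is a model. The next lemma removes the dependence on the length of the weights. Its first step is a variant of a lemma of Goemans, see \cite{Radzik98}.

\begin{lemma}\label{lem:levels}
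The models of a PB-constraint on $n\ge2$ variables have $O(n^3\log n)$ different levels.
\end{lemma}

\begin{proof}
For a model $\x$, let $\sigma(\x)=w(\x)-\theta$, and let $\ell(\x)$ be the least integer $\ell\ge0$ with $\sigma(\x)<2^\ell$.

First, $\ell$ takes $O(n^2\log n)$ values. Otherwise there are models $\x^1,\dots,\x^{n+2}$ with positive slacks $\sigma_j=\sigma(\x^j)$ such that $\sigma_j>(n+2)!\,\sigma_{j+1}$. By Cramer's rule, the vectors $(\x^j,1)\in\{0,1\}^{n+1}$ have a nontrivial linear dependence with integer coefficients $|\lambda_j|\le(n+1)!$. Then $\sum_j\lambda_j\sigma_j=0$. This is impossible, because the first nonzero term outweighs all the later ones together.

Second, each value of $\ell$ allows $O(n)$ levels. Condition \eqref{eq:level} is equivalent to
\[
\sum_i(w_i\bmod2^k)\,x_i\le\sigma(\x)<\sum_i(w_i\bmod2^{k+1})\,x_i.
\]
If $k<\ell$, then $2^{\ell-1}\le\sigma(\x)<n2^{k+1}$, which leaves $O(\log n)$ values of $k$. Suppose $k\ge\ell$. The two sums differ, so some $w_i$ with $x_i=1$ has a $1$ in binary position $k$. Moreover $w_i\bmod2^k\le\sigma(\x)<2^\ell$. So $k$ is the lowest position at or above $\ell$ where $w_i$ has a $1$. This leaves at most $n$ values of $k$.
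\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
We may assume $\theta\ge1$. Let $e^{(k)}=w^{(k)}-2w^{(k+1)}$, which is a $0/1$ vector. In terms of $t=w^{(k+1)}(\x)$ and $c=e^{(k)}(\x)$, condition \eqref{eq:level} reads $2^{k+1}t<\theta\le2^k(2t+c)$. Since $0\le c\le n$, it forces $|t-\theta/2^{k+1}|\le n$, so $O(n^2)$ pairs $(t,c)$ satisfy it. Apply Lemma~\ref{lem:dp} to each such pair, for each level that occurs. By Lemma~\ref{lem:levels} we obtain $n^{O(1)}$ circuits. They are mutually exclusive, and their disjunction is the constraint.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}

It remains to prove part (b). A DNNF may use a different vtree for every model. We repeat the weights so that the vtree of one typical model is forced to have small width.

Choose $k$ such that $a=w^{(k)}$ has width $\omega(w)$. Let $N=\lceil Cn\log n\rceil$ for a large constant $C$. Replace each variable $i$ by $N$ \emph{copies}, which inherit the weights $w_i$ and $a_i$, and let $m=nN$. Choose $t$ so that the set
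\[
F=\{\x\in\{0,1\}^m : a(\x)=t\}
\]
is as large as possible. The value $a(\x)$ depends only on the number of true copies of each variable, so $|F|\ge2^m/(N+1)^n$. Our hard constraint $f$ is $w(\x)\ge2^kt$, on the $m$ copies.

For a set $Z$ of copies and an integer $u$, define the \emph{class}
\[
F(Z,u)=\{\x\in F : a(\x|_Z)=u\}.
\]
We say that $Z$ \emph{represents} a set $Y\subseteq[n]$ if every $i\in Y$ has at least $N/3$ copies in $Z$ and every $i\notin Y$ has at least $N/3$ copies outside $Z$.

\begin{lemma}\label{lem:shift}
Let $\rho\le3^n$. If $Z$ represents $Y$ and $|F(Z,u)|\ge|F|/(2\rho)$ for some $u$, then $|V_a(Y)|\le8\rho$.
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:char}(b)]
Suppose $f$ has a DNNF of size $S$. Take $\mathcal R$ from Lemma~\ref{lem:rect}(i) and let $\rho=m|\mathcal R|$. Since $\rho\le n^{O(1)}S$, it suffices to show that $\omega(w)\le8\rho$. We may assume $\rho\le3^n$.

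We have $2^ka(\x)\le w(\x)<2^k(a(\x)+m)$. So every element of $F$ is a model of $f$, and every model has $a(\x)>t-m$. Suppose a rectangle $r\le f$ with partition $(Z,\overline Z)$ meets both $F(Z,u)$ and $F(Z,u')$. It then accepts hybrids with $a$-values $t+u-u'$ and $t+u'-u$, so $|u-u'|<m$. Thus $r$ meets at most $m$ classes $F(Z,u)$ for its own set $Z$.

This gives at most $\rho$ classes over all of $\mathcal R$. Those of size less than $|F|/(2\rho)$ cover at most half of $F$. Pick $\x\in F$ outside all of these, and let $T$ be its vtree. Then every node $Z$ of $T$ has a class of size at least $|F|/(2\rho)$, namely the class containing $\x$.

We turn $T$ into a vtree on $[n]$. For each $i$, choose a node $Z_i$ containing between $N/3$ and $2N/3$ copies of $i$. Subdivide the edge above $Z_i$ and attach a new leaf $i$ to the new node. Then remove all subtrees that contain no new leaf, and suppress nodes with one child.

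An inner node $Y$ of the resulting vtree comes either from a node $Z$ of $T$ or from a subdivision of the edge above a node $Z$. If $i\in Y$, then $Z_i\subseteq Z$. If $i\notin Y$, then $Z_i$ is not a proper subset of $Z$, so $Z\subseteq Z_i$ or $Z\cap Z_i=\emptyset$. In both of these cases at least $N/3$ copies of $i$ lie outside $Z$. Hence $Z$ represents $Y$, and Lemma~\ref{lem:shift} gives $|V_a(Y)|\le8\rho$. The leaves satisfy this bound too, so $\omega(w)=\width(a)\le8\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
For $i\in Y$, let $Q_i$ be the set of copies of $i$ inside $Z$. For $i\notin Y$, let it be the set of copies outside $Z$. Let $q_i=|Q_i|\ge N/3$.

The \emph{profile} of an assignment is the pair $(\mathbf y,\z)$, where $\mathbf y$ is its restriction to the copies outside $\bigcup_iQ_i$ and $z_i$ is its number of ones in $Q_i$. The profile determines $a(\x)$ and $a(\x|_Z)$. It is shared by $\mu(\z)=\prod_i\binom{q_i}{z_i}$ assignments. Call it \emph{central} if $q_i/4\le z_i\le3q_i/4$ for all $i$.

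By Hoeffding's inequality, at most a fraction $2ne^{-N/24}$ of all assignments have a non-central profile. The class $F(Z,u)$ contains at least a fraction $1/(2\cdot3^n(N+1)^n)$ of all assignments. So, if $C$ is large enough, at least half of this class has a central profile.

For a central profile,
\[
\frac{\binom{q_i}{z_i+1}\binom{q_i}{z_i-1}}{\binom{q_i}{z_i}^2}
=\Bigl(1-\frac1{z_i+1}\Bigr)\Bigl(1-\frac1{q_i-z_i+1}\Bigr)\ge1-\frac{24}N.
\]
Let $\dd$ be a relation of $a$ and let $v=a(\dd|_Y)$. Since $N\ge32n$, we get $\mu(\z+\dd)\,\mu(\z-\dd)\ge\mu(\z)^2/4$. By the inequality of arithmetic and geometric means,
\[
\mu(\z+\dd)+\mu(\z-\dd)\ge\mu(\z).
\]
If $(\mathbf y,\z)$ is a profile of $F(Z,u)$, then $(\mathbf y,\z\pm\dd)$ is a profile of $F(Z,u\pm v)$. Summing over the central profiles of $F(Z,u)$ gives
\[
|F(Z,u+v)|+|F(Z,u-v)|\ge\frac{|F(Z,u)|}2\ge\frac{|F|}{4\rho}.
\]
Now sum over $v\in V_a(Y)$. For fixed $Z$ the classes are disjoint, so the left-hand sides add up to at most $2|F|$. Hence $|V_a(Y)|\le8\rho$.
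\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}

Here each weight is used only once, and we work with the models that meet the threshold exactly, as in \cite{dC20}. We look for a set of weights whose subset sums are concentrated while those of its proper subsets are less so. Passing to such a minimal set is modelled on the extraction of expanders from dense graphs by Koml\'os and Szemer\'edi \cite{KSz94}.

\begin{definition}
Let $B$ be a finite nonempty set of positive integers. Let $M(B)$ be the largest number of subsets of $B$ with the same sum, and let $h(B)=|B|-\log M(B)$. For a finite set $D$ of integers, let $\langle D\rangle$ be the set of sums $\sum_{d\in D}\varepsilon_dd$ with $\varepsilon_d\in\{-1,0,1\}$. The \emph{rank} $\rk(B)$ is the least size of a set $D$ with $B\subseteq\langle D\rangle$.
\end{definition}

By the pigeonhole principle, $h(B)$ is at most the logarithm of the number of distinct subset sums of $B$. Therefore
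\begin{equation}\label{eq:hupper}
h(B)\le\log\Bigl(1+\sum_{b\in B}b\Bigr)
\quad\text{and}\quad
h(B)\le\rk(B)\log(2|B|+1).
\end{equation}
In the other direction, let $D\subseteq B$ be inclusion-maximal among the subsets whose subset sums are all distinct. Maximality gives $B\subseteq\langle D\rangle$. A subset of $B$ is determined by its sum and its part outside $D$, so $M(B)\le2^{|B|-|D|}$. Thus
\begin{equation}\label{eq:hlower}
\text{some } D\subseteq B \text{ satisfies } B\subseteq\langle D\rangle \text{ and } 1\le|D|\le h(B).
\end{equation}

\begin{lemma}\label{lem:extract}
Let $0<\alpha<1/2$, and let $A$ be a finite nonempty set of positive integers with $h(A)\le\alpha|A|$. There is a nonempty set $B\subseteq A$, of size $n$ say, such that $h(B)\le2\alpha n$ and some PB-constraint with weights $B$ has no cover by fewer than $2^{\alpha n/(2\log^2(2n))}$ balanced rectangles.
\end{lemma}

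\begin{proof}
Let $g(j)=\alpha j\,(1+1/\log(2j))$, so that $\alpha j\le g(j)\le2\alpha j$. Let $B$ be an inclusion-minimal nonempty subset of $A$ with $h(B)\le g(|B|)$. Its size $n$ is at least $2$, because $h(B)\ge1$. Let $\theta$ be a most frequent subset sum of $B$, and let $f$ be the constraint with weights $B$ and threshold $\theta$. It has $M(B)\ge2^{n-g(n)}$ models of weight exactly $\theta$.

Let $r\le f$ be a balanced rectangle with partition $(Y,\overline Y)$, viewed as a partition of $B$. All models of weight $\theta$ accepted by $r$ have the same weight on $Y$, since otherwise one of their hybrids would weigh less than $\theta$ \cite[Lemma 1]{dC20}. So their number is at most $M(Y)M(\overline Y)$. By the minimality of $B$, this is less than $2^{n-g(|Y|)-g(|\overline Y|)}$. The lemma follows from
\[
g(|Y|)+g(|\overline Y|)-g(n)\ge\alpha n\Bigl(\frac1{\log(4n/3)}-\frac1{\log(2n)}\Bigr)\ge\frac{\alpha n}{2\log^2(2n)}.\qedhere
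\]
\end{proof}

The bound is useful only if $B$ is large compared with $1/\alpha$. The next lemma provides a set $A$ for which this is guaranteed.

\begin{lemma}\label{lem:sample}
Suppose $|W\cap[1,X]|$ is not $O(\log X)$. There is a constant $c>0$ such that, for arbitrarily small $\alpha>0$, some finite nonempty set $A\subseteq W$ has these two properties:
\begin{enumerate}
\item[$\bullet$] $h(A)\le\alpha|A|$;
\item[$\bullet$] every nonempty $B\subseteq A$ with $h(B)\le2\alpha|B|$ satisfies $\alpha\ge c/\log^3(2|B|)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Apply Lemma~\ref{lem:extract} to the set $A$ of Lemma~\ref{lem:sample}. We get a constraint with $n$ distinct weights from $W$ whose balanced covers have size at least $2^{cn/(2\log^5(2n))}$. Since $1\le h(B)\le2\alpha n$ and $\alpha$ is arbitrarily small, $n$ is arbitrarily large. Lemma~\ref{lem:rect} transfers the bound to DNNF.
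\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\varphi(j)=j\log^3(2j)$. For finite nonempty $B\subseteq W$, let $\Gamma(B)=|B|/\varphi(\rk(B))$.

\emph{Case 1: $\Gamma(B)$ is bounded by a constant $\Gamma_0$.} The set $A=W\cap[1,X]$ has $h(A)\le\log(1+X^2)$ by \eqref{eq:hupper}. So for every $\alpha$, some $X$ gives the first property. If $B$ has $n$ elements and $h(B)\le2\alpha n$, then $\rk(B)\le\min(n,2\alpha n)$ by \eqref{eq:hlower}. Hence $n\le\Gamma_0\cdot2\alpha n\log^3(2n)$, which is the second property.

\emph{Case 2: $\Gamma(B)$ is unbounded.} Choose $B_0\subseteq W$ such that $\gamma=\Gamma(B_0)$ is as large as we wish and no subset of $B_0$ has a larger value of $\Gamma$. Let $k=\rk(B_0)$. It is large too, since $\gamma\le|B_0|\le3^k$. By the choice of $B_0$, every set $D$ of size $j\ge1$ satisfies $|B_0\cap\langle D\rangle|\le\gamma\varphi(j)$.

Form $A$ by keeping each element of $B_0$ independently with probability $1/\gamma$. Its expected size is $\varphi(k)$. By Chebyshev's inequality,
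\begin{equation}\label{eq:size}
\varphi(k)/2\le|A|\le2\varphi(k)
\end{equation}
with probability at least $1/2$.

Let $t_j=6\varphi(j)+j\log(4\varphi(k))$, and fix $D\subseteq B_0$ of size $j\ge1$. The number of elements of $A$ in $\langle D\rangle\setminus D$ is binomial with mean at most $\varphi(j)$. By the Chernoff bound, it reaches $t_j$ with probability at most $2^{-t_j}$. This event is independent of the event $D\subseteq A$, which has probability $\gamma^{-j}$. There are at most $(\gamma\varphi(k))^j$ choices of $D$. So the probability that both events occur for some $D$ is at most
\[
\sum_{j\ge1}\varphi(k)^j\,2^{-t_j}\le\sum_{j\ge1}4^{-j}=\frac13.
\]
We can therefore fix $A$ satisfying \eqref{eq:size} such that $|A\cap\langle D\rangle|\le j+t_j$ for every $D\subseteq A$ of size $j\ge1$.

Let $\alpha=4/\log^2k$. For large $k$ we have $4\varphi(k)+1\le k^2$. So \eqref{eq:hupper} and \eqref{eq:size} give $h(A)\le2k\log k\le\alpha|A|$. Now let $B\subseteq A$ have $n$ elements and satisfy $h(B)\le2\alpha n$. Take $D$ from \eqref{eq:hlower}, of size $j\le\min(n,2\alpha n)$. Then
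\[
n\le j+t_j\le2\alpha n\,\bigl(7\log^3(2n)+2\log k\bigr).
\]
For large $k$ we have $4\alpha\log k\le1/2$. Hence $\alpha\ge1/(28\log^3(2n))$.
\end{proof}

The powers of two and the numbers $2^i+2^j$ are both recognised by finite automata. For such sets there is no intermediate behaviour. The following corollary also covers the sets $\{c2^i : 1\le c\le C,\ i\ge0\}$ of the introduction.

\begin{corollary}
Suppose the binary expansions of the elements of $W$ form a regular language. If $|W\cap[1,X]|=O(\log X)$, then all $W$-constraints have OBDDs of size $O(n^3)$. Otherwise, for infinitely many $n$, some $W$-constraint needs DNNFs of size $2^{\Omega(n/\log^5n)}$.
\end{corollary}

\begin{proof}
The second case is Theorem~\ref{thm:dense}. In the first case, take a deterministic automaton for the language. No accepting path meets two different simple cycles, as this would give $\Omega(L^2)$ words of length at most $L$. So the language is a finite union of sets of the form $uv^*z$. Summing a geometric series shows that there are positive integers $q,C$ such that every weight satisfies $qw_i=\lambda_i2^{j_i}+\nu_i$, for some integers $j_i\ge0$ and $|\lambda_i|,|\nu_i|\le C$.

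Multiply the constraint by $q$ and read the variables by nonincreasing $j_i$. After a variable with exponent $j$, the partial sum has the form $\lambda2^j+\nu$ with integers $\lambda$ and $|\nu|\le Cn$. The unread variables contribute between $0$ and $2Cn2^j$. So only $O(n)$ values of $\lambda$ leave the outcome undecided, and each layer needs $O(n^2)$ nodes.
\end{proof}

Together, the first two theorems turn the existence of small DNNFs into an algorithm, although a non-uniform one.

\begin{corollary}
Let $W$ be compilable. A $W$-constraint with $n$ variables and weights below $2^b$ can be compiled into a d-DNNF in polynomial time, given advice of length polynomial in $n$ and $b$ that depends only on $W$, $n$ and $b$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dense}, $W$ has $O(b)$ elements below $2^b$. Let $\bar w$ list each of them $n$ times. By Theorem~\ref{thm:char}, $\omega(\bar w)$ is polynomial in $nb$. The advice consists of $\bar w$ and, for each $k\le b$, an optimal vtree for $\bar w^{(k)}$ together with its sets $V(Y)$. The input vector $w$ is a subvector of $\bar w$, and its relations extend by zeros. So the restricted vtrees and the same sets $V(Y)$ can be used in Lemma~\ref{lem:dp}.

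That lemma also needs one solution of $w^{(k)}(\x)=t$, if there is any. We find these for all $t$ with $|t-\theta/2^k|\le n$, by decreasing $k$ and starting from $w^{(b)}=0$. A solution for $(k,t)$ has $e^{(k)}(\x)=c$ and $w^{(k+1)}(\x)=(t-c)/2$ for some $0\le c\le n$. The latter value is within $n$ of $\theta/2^{k+1}$. So we can build the at most $n+1$ corresponding circuits and search them for a model. We finish as in the proof of Theorem~\ref{thm:char}(a), using all levels $k<b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

We build constraints in which each level has a good variable order, but different levels need incompatible orders.

Let $G$ be a bipartite multigraph on $m$ vertices whose edges are partitioned into perfect matchings $E_1,\dots,E_K$. We call $c$ the \emph{colour} of $E_c$, and we write edges as $uv$ with $u$ on the left side. Each vertex $v$ has variables $s_v,y_{v,1},\dots,y_{v,K}$. Let $p_{v,c}=s_v+y_{v,c}$. For $c=1,\dots,K$ in turn, we list first the \emph{link equations} and then the \emph{reset equations} of colour $c$:
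\[
p_{u,c}+p_{v,c}=2\quad(uv\in E_c),
\qquad\qquad
p_{u,c}=1\quad(uv\in E_c).
\]
Together, the equations of colour $c$ say that $p_{v,c}=1$ for all $v$.

Write each equation as $L(\x)=b_L$. Give it a multiplier $\beta_L$ of the form $2^{2^j}$ with $j\ge2$, so that the multipliers strictly decrease along the list. Let $f_G$ be the PB-constraint
\[
\sum_L\beta_L\,L(\x)\ \ge\ \sum_L\beta_L\,b_L.
\]
We always have $|L(\x)-b_L|\le2$. So $\x$ is a model exactly when it satisfies all the equations, or when the first equation it violates has $L(\x)>b_L$. Consecutive powers of $4$ as multipliers would define the same function, so $f_G$ can also be written with weights of linear bit length.

We use two sequences of graphs, specified below. Different graphs get disjoint sets of multipliers. Let $W$ be the set of all weights that occur in the constraints $f_G$.

\begin{lemma}\label{lem:compilable}
The set $W$ is compilable.
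\end{lemma}

\begin{proof}
Let $w\in W^n$ and $a=w^{(k)}$. Regard each index $i\in[n]$ as a copy of one variable of some $f_G$ that has weight $w_i$. For $\dd\in\{-1,0,1\}^n$, give each variable the sum of the $d_i$ over its copies. This defines $L(\dd)$ for every form $L$, and $|L(\dd)|\le n$. The forms have $0/1$ coefficients and the multipliers are distinct powers of two. Hence
\[
a(\dd)=\sum_{L\,:\,\beta_L\ge2^k}2^{-k}\beta_L\,L(\dd).
\]

Call $L$ \emph{high} if $\beta_L\ge2^k$ and $\beta_L>4n^2$. The multipliers below $\beta_L$ add up to at most $2\sqrt{\beta_L}$, and $\beta_L>2n\sqrt{\beta_L}$ when $L$ is high. So every relation $\dd$ of $a$ has $L(\dd)=0$ for all high $L$. The other forms contribute to any $a(\dd|_Y)$ an integer of absolute value at most $8n^3$.

In each graph, the high forms are an initial segment of the list. Let $c$ be the colour of the last one, or $1$ if there is none. Make one \emph{group} for each edge of $E_c$, containing the copies of the variables of its two endpoints. A relation $\dd$ satisfies $p_{v,c'}(\dd)=0$ for all $v$ and all $c'<c$. Each form of colour $c$ involves a single group. So all high forms vanish on the restriction of $\dd$ to any group.

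Order $[n]$ so that each group is consecutive and the copies of each variable are consecutive. Take the vtree whose inner nodes are the prefixes. For a prefix $Y$ and a high form $L$, only the last group met by $Y$ contributes to $L(\dd|_Y)$. Let $uv$ be the edge of this group. For $c'<c$ we have $y_{u,c'}(\dd)=-s_u(\dd)$ and $y_{v,c'}(\dd)=-s_v(\dd)$. So all the values $L(\dd|_Y)$ with $L$ high are determined by five integers in $[-n,n]$. Four are $s_u(\dd)$, $s_v(\dd)$, $y_{u,c}(\dd)$ and $y_{v,c}(\dd)$. The fifth is the partial sum for the one variable whose copies may be separated by $Y$.

Thus $|V_a(Y)|\le(2n+1)^5(16n^3+1)$, and Theorem~\ref{thm:char}(a) applies.
\end{proof}

Both lower bounds use the same family of assignments. Fix a colour $c$ and a set $U$ of fewer than $m/2$ vertices. Fix an assignment $\x$ with $p_{v,c'}(\x)=1$ for all $v\in U$ and $c'\le c$.

\begin{definition}
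The \emph{units} are the edges of $E_c$ with no endpoint in $U$, and the vertices outside $U$ whose partner in $E_c$ is in $U$. A \emph{variant} of $\x$ is obtained by choosing one bit for each unit and overwriting variables as follows.
\begin{enumerate}
\item[$\bullet$] For a vertex unit $v$, let $s_v$ be the bit, and let $y_{v,c'}=1-s_v$ for $c'\le c$.
\item[$\bullet$] For an edge unit $uv$, let $s_u$ be the bit, and let $s_v=1-s_u$, $y_{u,c}=1$ and $y_{v,c}=0$. For $c'<c$, let $y_{u,c'}=1-s_u$ and $y_{v,c'}=1-s_v$.
\end{enumerate}
The \emph{moving variables} of a unit are those that depend on its bit. A partition \emph{splits} the unit if there are moving variables of the unit on both sides.
\end{definition}

\begin{lemma}\label{lem:variants}
At least half of the variants are models of $f_G$. A rectangle $r\le f_G$ whose partition splits $\kappa$ units accepts at most a fraction $2^{-\kappa}$ of the variants.
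\end{lemma}

\begin{proof}
Call an equation \emph{early} if it has colour below $c$ or is a link equation of colour $c$. The early equations form an initial segment of the list. Every variant satisfies them, and has $p_{u,c}\ge1$ for all left vertices $u$. There is an edge unit because $|U|<m/2$. When its bit is $1$ we have $p_{u,c}=2$, so the variant is a model.

Suppose $r$ accepts two variants, and let $\z,\z'$ be their two hybrids. The sum of the hybrids equals the sum of the variants. So $L(\z)-b_L=-(L(\z')-b_L)$ for every early $L$. If an early equation were violated, then one of the hybrids would have $L<b_L$ at the first violated equation and would not be a model. Hence $\z$ satisfies all early equations.

Given the values of the variables that do not move, these equations determine all the moving variables of a unit from any one of them. So the two variants have the same bit on every split unit.
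\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
The first sequence consists of $3$-regular bipartite expanders \cite{HLW06}, each partitioned into three perfect matchings. For a fixed $\varepsilon>0$, every set of between $m/3$ and $2m/3$ vertices has at least $\varepsilon m$ outgoing edges. The constraint $f_G$ has $n=4m$ variables.

Every vtree has a node $Y$ containing between $m/3$ and $2m/3$ of the variables $s_v$. For some colour $c$, at least $\varepsilon m/3$ edges $uv\in E_c$ have exactly one of $s_u,s_v$ in $Y$. By Lemma~\ref{lem:variants} with $U=\emptyset$, a cover of $f_G$ by rectangles with partition $(Y,\overline Y)$ has size at least $2^{\varepsilon m/3-1}$. Lemma~\ref{lem:rect}(ii) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
For $P\ge1$, let $K=16P$, $q=24P^2$ and $m=400K^2Pq$. We need a graph in which every set of $j\le Pq$ vertices spans at most $2j$ edges. Choose the $K$ perfect matchings independently and uniformly at random. The probability that some set of $j$ vertices spans at least $2j$ edges is at most
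\[
\binom mj\binom{Kj}{2j}\Bigl(\frac{4j}m\Bigr)^{2j}\le\Bigl(\frac{4e^3K^2j}m\Bigr)^j\le4^{-j}.
\]
So such a graph exists. These graphs form the second sequence, and $f_G$ has $n=m(K+1)=\Theta(P^6)$ variables.

At the cost of a factor $O(n)$, an FBDD can be made to read every variable on every path \cite{Wegener00}. Then all paths to a node read the same set of variables. The models whose path passes through the node form a rectangle, whose partition separates the read variables from the unread ones. Suppose such an FBDD for $f_G$ has $S<2^P$ nodes.

Fix colours $c_1>\dots>c_P$ and let $c_0=K+1$. We build a path from the root in $P$ phases. After phase $j$ we have an assignment $\x^j$ consistent with the path and a set $U_j$ of $jq$ vertices, such that:
\begin{enumerate}
\item[$\bullet$] $p_{v,c}(\x^j)=1$ for all vertices $v$ and all $c<c_j$;
\item[$\bullet$] for $v\notin U_j$, the path has read neither $s_v$ nor any $y_{v,c}$ with $c<c_j$.
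\end{enumerate}
We start with the empty path, $U_0=\emptyset$, and any $\x^0$ that satisfies all the equations.

In phase $j$, consider the variants of $\x^{j-1}$ for the colour $c_j$ and the set $U_{j-1}$. They overwrite only unread variables, so they all follow the current path. Say that a vertex $v\notin U_{j-1}$ is \emph{touched} once $s_v$ or some $y_{v,c}$ with $c<c_j$ has been read. Follow each variant that is a model until $q$ vertices are touched. At least a fraction $1/(2S)$ of all variants stop at the same node. By Lemma~\ref{lem:variants}, the partition of this node splits at most $P+1$ units. Let $\x^j$ be a variant that stops there, and add its $q$ touched vertices to $U_{j-1}$ to obtain $U_j$. Both invariants are preserved.

All but at most $2(P+1)$ of the touched vertices lie in unsplit units. For such a vertex $v$, all moving variables of its unit have been read. So $s_v$ has been read, and the partner of $v$ in $E_{c_j}$ belongs to $U_j$. It follows that $U_j$ spans at least $q/2-(P+1)$ edges of colour $c_j$.

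After the last phase, let $U^*$ be the set of vertices $v$ for which $s_v$ has been read. Then $U^*\subseteq U_P$ and $|U_P\setminus U^*|\le2P(P+1)$. So for every $j$, the number of edges of colour $c_j$ spanned by $U^*$ is at least
\[
q/2-(2P+1)(P+1)\ge q/4.
\]
On the other hand $|U^*|\le Pq$, so $U^*$ spans at most $2Pq$ edges in total. Hence at most $8P$ colours have $q/4$ or more edges inside $U^*$.

The set $U^*$ depends only on the final node. So each node is the final node for at most $\binom{8P}P$ choices of the colours. This gives $S\ge\binom{16P}P/\binom{8P}P\ge2^P$, a contradiction.

Every FBDD for $f_G$ therefore has size $2^{\Omega(n^{1/6})}$. A decision-DNNF of size $S$ can be converted into an FBDD of size $2^{O(\log^2S)}$ \cite{BLRS13}, which gives the bound for decision-DNNF.
\end{proof}

\end{document}
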